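\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,parskip}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\f}{\mathbf f}
\newcommand{\one}{\mathbf 1}

\title{Pooled Safe Active Feature Selection:\\ Exact LASSO Solutions in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \textbf{p}ooled \textbf{a}ctive \textbf{i}ncremental \textbf{f}eature selection (PAIF), a safe LASSO solver that searches the inactive features through random signed sums. The complexity theorem of Ren, Huang, Huang and Qian for their SAIF method depends on the largest active set, the number of recruited features and the accuracy at which screening ends. It bounds none of these, and it leaves out the cost of scanning the inactive features. We prove a bound that contains none of these quantities and counts all the work. For the squared loss with $n$ samples, $p$ features and $s$ active features, PAIF returns the exact solution in $\tilde O(np+n\kappa s+n\kappa_1s^2)$ expected arithmetic operations, where $\kappa_1\le\kappa$ are condition numbers relative to the restricted eigenvalue. The count does not depend on the dual margins or on the smallest coefficient. For restricted isometry designs it is $\tilde O(np+ns^2)$ for every response, whereas the earlier exact bounds known to us are at least of order $nps$. For general smooth and strongly convex losses, the accuracy enters only through a term free of $p$. We also show that deterministic incremental methods that examine features one at a time need $\Omega(ps)$ inner products.
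\end{abstract}

\section{Introduction}

LASSO is typically used when the solution involves only a small number $s$ of the $p$ features. With a design matrix $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$, $p\ge2$, the problem is
\begin{equation}\label{eq:P}
\min_\beta\ P(\beta)=\f(X\beta)+\lambda\|\beta\|_1 .
\end{equation}
The loss $\f\ge0$ is $\alpha$-smooth and $\gamma$-strongly convex. The squared loss $\f(z)=\frac12\|z-y\|_2^2$ has $\alpha=\gamma=1$. We assume $0<\lambda<\lambda_{max}=\|X^T\nabla\f(0)\|_\infty$, since $0$ is optimal for larger $\lambda$. Let $\beta^*$ be a minimizer, with value $P^*$, support $S$ and $s=|S|$.

Ideally a solver would read the data once and then pay only for the $s$ active features. Existing solvers instead repeat a \emph{scan}, which computes the correlation of each candidate feature with the residual. Their bounds on the number of scans grow with $s$ or with the number of digits needed. We review these methods and then show how to avoid both factors.

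\subsection{Screening and Incremental Selection}

Safe screening (El Ghaoui et al., 2012; Fercoq et al., 2015) discards a feature once the dual optimum is located more precisely than the feature's \emph{margin}, the slack of its dual constraint at the optimum. Margins can be arbitrarily small even when $X$ is well conditioned.

SAIF (Ren et al., 2018) grows a small active set with ADD operations and prunes it with DEL operations. Its main result, Theorem 5 of that paper, is the time bound
\begin{equation}\label{eq:saif}
O\Big(u\frac{\bar L^2}{\gamma^2}\Big(\bar p\log\frac{\bar Q}{\varepsilon_D}+\bar p\,p_A+|\bar\A|\log\frac{\varepsilon_D}{\varepsilon}\Big)\Big),\qquad \bar L^2=\alpha^2\sigma_{\max}.
\end{equation}
Here $u$ is the cost of a coordinate update, $\sigma_{\max}$ is the largest eigenvalue of $X^TX$, and $\bar\A\supseteq S$ is the set of features with zero margin. The other quantities are read off the run: $\bar p$ is the largest active set size, $p_A$ counts the added features, $\bar Q$ is a mean sub-problem accuracy, and $\varepsilon_D$ is the accuracy at the last DEL. The analysis uses $\gamma$ as a modulus of strong convexity in $\beta$. It also charges one scan per $\Theta(p)$ coordinate updates without rounding the number of scans up. Every recruiting iteration performs a scan, so this cost is missing from~\eqref{eq:saif}.

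\subsection{Homotopy and Working Set Methods}

Working set methods (Johnson and Guestrin, 2015; Massias et al., 2018) scan once per outer iteration. Cheng and Wong (2025) bound the working set size by $O(\varepsilon^{-1}s\log s\log\varepsilon^{-1})$ for a normalized accuracy $\varepsilon$. Under restricted curvature, proximal gradient homotopy (Xiao and Zhang, 2013) and sparse update methods (Garber, 2025) converge linearly. Each of their iterations touches all $p$ coordinates, so $\log(1/\varepsilon)$ multiplies $p$. The accuracy needed to identify the support depends on $y$ and has no uniform bound; see Bastounis et al. (2023).

Exact methods pay a factor of at least $s$ instead. LARS (Efron et al., 2004) takes at least $s$ steps on a generic path, with a scan in each. The reweighting method of Clarkson (1995), applied to the dual, uses $O(s\log p)$ expected scans. Fujishige et al. (2022) solve nonnegative least squares exactly in time independent of the right-hand side, but their bound is a higher-degree polynomial in the dimension and a circuit imbalance.

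\subsection{Sketching Methods}

Joint screening tests (Herzet and Dr\'emeau, 2017) and inner product search (Karimireddy et al., 2019) aim to make a scan cheaper. Interior point methods with heavy hitter sketches run in nearly linear time on sufficiently tall dense linear programs (van den Brand et al., 2020) and risk minimization problems (Liu et al., 2025). In these bounds the input size is again multiplied by a power of $\log(1/\varepsilon)$.

\subsection{Our Contributions}

We replace strong convexity in $\beta$, which fails when $p>n$, by a growth condition on a cone.

\textbf{Assumption 1} {\it There is $\mu>0$ such that $P(\beta)-P^*\ge\frac\mu2\|(\beta-\beta^*)_S\|_2^2$ whenever $P(\beta)\le P(0)$ and $\|\beta_{S^c}\|_1\le3\|(\beta-\beta^*)_S\|_1$.}

The restricted eigenvalue condition of Bickel et al. (2009) says that $\|Xv\|_2^2\ge\mu_0\|v_S\|_2^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$. It implies Assumption 1 with $\mu=\gamma\mu_0$. Put
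\[
\rho=\max_i\|x_i\|_2,\quad L_1=\alpha\rho^2,\quad L=\alpha\sigma_{\max},\quad
\kappa_1=\frac{L_1}\mu,\quad \kappa=\frac L\mu,\quad \chi=\frac\alpha\gamma,\quad K=\kappa_1s .
\]
A \emph{base operation} is an inner product or linear combination of two $n$-vectors, an evaluation of $\f$ or $\nabla\f$, or a scalar operation. It takes time $O(u)$, with $u=n$ for the squared loss. We use real arithmetic with square roots.

Our main result, Theorem 4, bounds the expected time of PAIF by
\[
\tilde O\Big(u\Big(p+\kappa s+\chi\kappa_1s^2+\chi s\log\frac{\lambda_{max}P(0)}{\lambda\varepsilon}\Big)\Big)
\qquad\text{and}\qquad
\tilde O\big(n(p+\kappa s+\kappa_1s^2)\big).
\]
The first bound is for accuracy $\varepsilon$. The second is for the exact solution with the squared loss. The notation $\tilde O$ hides powers of the logarithm of its argument. The output is always certified, and the algorithm needs neither $s$ nor $\mu$. Under a standard sparse eigenvalue condition the term $\kappa s$ in the exact bound is at most $p$ (Corollary 1). To our knowledge this is the first exact LASSO bound for such designs whose dependence on $p$ is $\tilde O(np)$ uniformly in the response.

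Several ingredients are borrowed. Forward and backward steps of fixed length come from Zhao and Yu (2007), and the decreasing penalty from homotopy methods. Fixing large variables and jumping over empty scales follow Tardos (1986) and Orlin (1993). Counting greedy steps by coefficient size is related to Zhang (2011), and skipping a feature until the residual has moved far enough to Johnson and Guestrin (2017). Trees of norm sketches queried on dyadic time intervals come from the interior point literature (van den Brand et al., 2020; Dong et al., 2021).

The new part is the amortization over an unbounded range of scales. Greedy steps have nearly orthogonal increments, so following all the correlations costs an amount proportional to the decrease of the objective (Lemma 4). Each active feature is charged essentially only at scales near its coefficient (Theorem 2), and each inactive feature at scales near its margin (Lemma 5).

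\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} One run of PAIF, with accuracy $\varepsilon$ and budget $N$
\begin{enumerate}
\item Set $w=0$, $\B=\emptyset$ and $\nu=\lambda_{max}$. Watch all features and build the pools.
\item Repeat the following \emph{phase}.
\begin{enumerate}
\item Perform the opening search and DEL.
\item While some estimated score exceeds $4\nu$: perform ADD, refit, and perform the tracking searches.
\item If $\nu\le\lambda\varepsilon/(64P(0))$, go to step 3.
\item Perform FIX, set $\nu\leftarrow\nu/2$, and refit.
\item If $\varepsilon=0$ and $\A=\emptyset$, set $\nu\leftarrow\min\{\nu,\mathrm{MAX}(g)\}$. If now $\nu=0$, go to step 3.
\end{enumerate}
\item Return $\beta(\tilde w)$ if it passes the test~\eqref{eq:test}.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Pooled Active Incremental Feature (PAIF) Selection for LASSO}

The accuracy satisfies $0\le\varepsilon\le P(0)$, and $\varepsilon=0$ is allowed only for the squared loss. PAIF runs Algorithm 1 with $N=p,2p,4p,\dots$ and fresh random bits until a run returns. A run is abandoned if it uses more than $N$ base operations, if the columns in $\B$ become dependent, or if the final test fails. We write $\ell=\lceil\log_2N\rceil+1$.

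We work with the $2p$ signed features $z_a$, the columns of $Z=[X,-X]$. For $w=(w_+,w_-)\in\mathbb R^{2p}$ define
\[
\beta(w)=w_+-w_-,\quad F(w)=\f(Zw)+\lambda\one^Tw,\quad r(w)=-\nabla\f(Zw),\quad g(w)=\lambda\one-Z^Tr(w).
\]
Thus $g=\nabla F$ is the vector of dual slacks, and $F(w)\ge P(\beta(w))$ for $w\ge0$. Let $w^*$ consist of the positive and negative parts of $\beta^*$. We also write $S$ for its support. The margins $m=g(w^*)$ are nonnegative and vanish on $S$. Convexity and smoothness of $\f$ give, for all $w,w'$,
\begin{equation}\label{eq:coco}
\tfrac1{2\alpha}\|r(w)-r(w')\|_2^2\le F(w)-F(w')-\langle g(w'),w-w'\rangle .
\end{equation}
A change $\Delta r$ of the residual changes the slacks by $\Delta g$, where
\begin{equation}\label{eq:lip}
\|\Delta g\|_\infty\le\rho\|\Delta r\|_2,\qquad \|\Delta g\|_2^2\le2\sigma_{\max}\|\Delta r\|_2^2 .
\end{equation}

\subsection{ADD, FIX and DEL Operations}

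The algorithm keeps a set $\B$ of \emph{fixed} features, whose weights are optimized without sign constraints. In a phase with tolerance $\nu$, the weights outside $\B$ are nonnegative multiples of $h=\nu/L_1$. This property survives each change of $\nu$, because $\nu$ is halved unless all these weights are zero. Let $\A=\{a\notin\B:w_a>0\}$.

Throughout, $w$ denotes the point at which $w_\B$ minimizes $F$ given the other weights, so $g_\B=0$. A \emph{refit} computes a point $\tilde w$ that equals $w$ outside $\B$ and satisfies $\|Z(\tilde w-w)\|_2\le\eta\nu$, where $\eta=1/(4\alpha\rho\sqrt p)$. Since $\sigma_{\max}\le p\rho^2$, its residual and slacks obey
\begin{equation}\label{eq:refit}
\rho\|\tilde r-r\|_2\le\nu/4,\qquad\|\tilde g-g\|_2\le\nu/2 .
\end{equation}
For the squared loss the refit is exact, so $\tilde w=w$.

A phase decreases the function $F_\nu(w)=F(w)+10\nu\sum_{a\notin\B}w_a$. A \emph{move} either raises $w_a$ by $h$ for some $a\notin\B$, with \emph{score} $-(g_a+10\nu)$, or lowers $w_a$ by $h$ for some $a\in\A$, with score $g_a+10\nu$. For each feature in a \emph{watched} set $\W$ the algorithm stores an estimate $\hat g_a$ of $g_a$, which defines the estimated scores.

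\textbf{ADD}: Make the move with the largest estimated score, breaking ties by index. The move may be of either kind.

\textbf{FIX}: Put every $a\in\A$ with $w_a\ge Nh$ into $\B$.

\textbf{DEL}: Remove from $\W$ every $a\notin\B$ with $w_a=0$ and $\tilde g_a\ge\nu$, and give it the deadline $c+\tilde g_a$.

Here $c$ is a clock. Each refit advances it by $\rho$ times the distance between the new $\tilde r$ and the previous one. Features whose deadline has passed are then restored to $\W$. By~\eqref{eq:lip}, every unwatched feature has $\tilde g_a\ge0$.

The final test uses one scan. It checks that
\begin{equation}\label{eq:test}
\omega(\beta):=\max_i\operatorname{dist}\big(-x_i^T\nabla\f(X\beta),\ \lambda\,\partial|\beta_i|\big)\le\frac{\lambda\varepsilon}{4P(0)} .
\end{equation}

\textbf{Theorem 1} {\it Every vector $\beta$ returned by PAIF satisfies $P(\beta)-P^*\le\varepsilon$, for all random bits and whether or not Assumption 1 holds.}

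\textbf{Proof}: Let $G=P(\beta)-P^*$. Some subgradient of $P$ at $\beta$ has maximum norm $\omega(\beta)$. As $\f\ge0$,
\[
G\le\omega(\beta)(\|\beta\|_1+\|\beta^*\|_1)\le\frac{\omega(\beta)}\lambda\big(G+2P(0)\big)\le\frac G4+\frac\varepsilon2 .
\]
Hence $G\le\varepsilon$. (Q.E.D.)

\subsection{Implementation}

\textbf{Feature pools}: Place the $2p$ features at the leaves of a balanced binary tree. Draw $R=\lceil24\ln(8N^3)\rceil$ independent uniform vectors $\xi^1,\dots,\xi^R\in\{\pm1\}^{2p}$. A node with leaf set $I$ stores the \emph{pools}
\[
\sum_{a\in I\cap\W}\xi^k_a\,(1,z_a)\in\mathbb R^{n+1},\qquad k=1,\dots,R .
\]
Building the tree takes $O(p\ell)$ base operations. Deleting or restoring a feature takes $O(\ell^2)$. For any vector $v=b\one-Z^Tq$ given by $(b,q)$, the pools yield in $O(\ell)$ base operations the estimate
\[
\frac1R\sum_{k=1}^R\Big(\sum_{a\in I\cap\W}\xi_a^kv_a\Big)^2\quad\text{of}\quad\|v_{I\cap\W}\|_2^2 .
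\]
The estimate is exact at a leaf. We call it \emph{accurate} if it lies between $1/2$ and $3/2$ times the true value. For fixed $v$, $I$ and $\W$, it is accurate with probability at least $1-2e^{-R/24}$. This is the tail bound $2\exp(-\frac R2(\epsilon^2/2-\epsilon^3/3))$ of Achlioptas (2003) for relative error $\epsilon=1/2$.

We use two searches. $\mathrm{FIND}(v,\tau)$ returns $\{a\in\W:|v_a|\ge\tau\}$. $\mathrm{MAX}(v)$ returns $\max_{a\in\W}|v_a|$, taken as $0$ if $\W$ is empty. Put
\[
Y(v,\tau)=\sum_{a\in\W}\min\{1,v_a^2/\tau^2\}.
\]

\textbf{Lemma 1} {\it If the estimates for $v$ are accurate at all nodes, then $\mathrm{FIND}(v,\tau)$ can be answered in $O(\ell^2(1+Y(v,\tau)))$ base operations. The same holds for $M=\mathrm{MAX}(v)$ with $\tau=M$, and the cost is $O(\ell)$ if $M=0$.}

\textbf{Slack estimation}: Let a superscript $t$ denote the value after $t$ moves of the current phase. The \emph{opening search} is $\mathrm{FIND}(\tilde g^0,\nu/4)$. It finds every feature to which DEL applies. We set $\hat g_a=\tilde g_a^0$ for the features found and for those in $\A$. All other estimates are implicitly $0$, and ADD never selects these features.

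After move $t$, the \emph{tracking searches} are
\[
\mathrm{FIND}\big(\tilde g^t-\tilde g^{t-2^i},\ \nu/(8\ell)\big)\qquad\text{for each }i\ge0\text{ such that }2^i\text{ divides }t .
\]
We set $\hat g_a=\tilde g^t_a$ for every feature found or just restored. The explicit scores of the phase and the deadlines are kept in priority queues.

\textbf{Lemma 2} {\it If the searches are answered correctly, then $|\hat g_a-g_a^t|\le\nu$ for all $a\in\W$ at every time $t\le N$ of a phase.}

Lemmas 1 and 2 are proved in Appendix A.

\textbf{Refitting}: We maintain $Z_\B=Q\Gamma$, with orthonormal columns in $Q$ and triangular $\Gamma$, together with $\Gamma^{-T}\one$. Gram--Schmidt updates them in $O(|\B|)$ base operations per new column. In the variable $v=\Gamma w_\B$, the refit minimizes
\[
\psi(v)=\f\Big(\sum_{a\notin\B}w_az_a+Qv\Big)+\lambda(\Gamma^{-T}\one)^Tv ,
\]
where the sum over $a\notin\B$ is maintained incrementally. This function is $\alpha$-smooth and $\gamma$-strongly convex. A gradient step of length $1/\alpha$ costs $O(|\B|+1)$ base operations and multiplies the distance to the minimizer by at most $1-1/\chi$. We start from the current weights and stop when $\|\nabla\psi\|_2\le\gamma\eta\nu$. For the squared loss one step is exact, and the refit in step 2(d) is skipped when $\B$ has not changed. The weights $\tilde w_\B$ are recovered by back substitution in step 3.

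\section{Convergence Analysis}

We first bound the number of moves and then the cost of finding them. The \emph{ideal run} is Algorithm 1 with all searches answered correctly and with no limit on the number of operations. It is deterministic. Theorem 2 and Lemmas 4 and 5 concern the ideal run under Assumption 1 with $N\ge2000K$.

Assumption 1 at $\beta=0$ gives $P(0)>P^*$. It therefore applies to all small perturbations of $\beta^*$ supported on $S$. Comparing with the smoothness upper bound yields
\begin{equation}\label{eq:XS}
\alpha\|Xv\|_2^2\ge\mu\|v\|_2^2\quad\text{for all $v$ supported on }S .
\end{equation}
In particular the active columns are independent and $\mu\le L_1\le L$.

\subsection{Algorithm Properties}

\subsubsection{Moves and Balanced Points}

Consider one of the first $N$ moves of a phase, from $w^t$ to $w^{t+1}$. Let $\hat V>4\nu$ be its estimated score and put $U_t=\hat V+\nu$. Unwatched features have $g_a\ge-\nu/2$ and hence negative scores. By Lemma 2, every score at $w^t$ is at most $U_t$, and the chosen move has score at least $\hat V-\nu$. Smoothness gives
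\begin{equation}\label{eq:descent}
\delta_t:=F_\nu(w^t)-F_\nu(w^{t+1})\ge h(\hat V-\nu)-\tfrac12L_1h^2\ge\tfrac12hU_t\ge\tfrac52h\nu .
\end{equation}
Neither FIX nor a decrease of $\nu$ increases $F_\nu$. Hence $F(w)\le F_\nu(w)\le P(0)$ as long as no phase has exceeded $N$ moves.

Add~\eqref{eq:coco} to the same inequality with the two points exchanged. Since $g_\B=0$ at both points, a move on feature $a$ satisfies $\|\Delta r\|_2^2\le\alpha h|\Delta g_a|\le\alpha h\rho\|\Delta r\|_2$. Thus
\begin{equation}\label{eq:onemove}
\rho\|r^{t+1}-r^t\|_2\le\nu .
\end{equation}

Call $w$ \emph{$\nu$-balanced} if $g_a\ge-15\nu$ for all $a$ and $g_a\le-5\nu$ for $a\in\A$. If step 2(b) ends within $N$ moves, all scores are at most $5\nu$, so the last point is $\nu$-balanced.

Let $d$ and $e$ be the restrictions of $(w^*-w)_+$ and $(w-w^*)_+$ to the coordinates outside $\B$. Note that $e_a>0$ implies $a\in\A$. At a $\nu$-balanced point, the inequality $F(w)-P^*\le\langle g,w-w^*\rangle$ therefore gives
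\begin{equation}\label{eq:H}
F(w)-P^*+5\nu\|e\|_1\le15\nu\|d\|_1 .
\end{equation}
Call $(\nu,\B)$ \emph{sound} if $w_a^*>31s\nu/\mu$ for all $a\in\B$. Soundness implies $\B\subseteq S$ and is preserved when $\nu$ decreases. Define
\[
\Phi(\nu,\B)=\sum_{a\in S\setminus\B}\min\{\nu w_a^*,\ \nu^2/\mu\}\le s\nu^2/\mu .
\]

\textbf{Lemma 3} {\it Let $(\nu,\B)$ be sound. Suppose that $w$ is nonnegative outside $\B$ and satisfies $F(w)\le P(0)$ and~\eqref{eq:H}. Then $w_a>\nu/\mu$ for $a\in\B$, and
\[
\nu\|d\|_1\le30\,\Phi(\nu,\B),\qquad F(w)-P^*+5\nu\|e\|_1\le450\,\Phi(\nu,\B).
\]
In particular $w\ge0$ and $F(w)\ge P^*$.}

The proof is in Appendix A.

\subsubsection{Number of ADD Operations}

Let $\nu_j$, $\B_j$ and $T_j$ be the tolerance, the fixed set and the number of moves in phase $j$. Set $\B_0=\emptyset$ and
\[
\phi_j=\frac{\Phi(\nu_j,\B_{j-1})}{\nu_j^2}=\sum_{a\in S\setminus\B_{j-1}}\min\Big\{\frac{w_a^*}{\nu_j},\frac1\mu\Big\},\qquad\text{so that }L_1\phi_j\le K .
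\]

\textbf{Theorem 2} {\it The following statements hold in the ideal run.

a) After FIX in phase $j$, the pair $(\nu_j,\B)$ is sound.

b) At the start of phase $j$, $F(w)-P^*+5\nu_j\|e\|_1\le1800\,\nu_j^2\phi_j$ and $|\A|\le361L_1\phi_j$.

c) In phase $j$, $\sum_t\delta_t\le3900\,\nu_j^2\phi_j$ and $T_j\le1560L_1\phi_j<N$.

d) $\sum_j\phi_j=O(s\ell/\mu)$, however many phases there are.}

\textbf{Proof}: We prove a)--c) by induction on $j$. Write $\nu=\nu_j$. The pair $(\nu,\B_j)$ is sound by the induction hypothesis.

b) Suppose that $j=1$ or that $\nu$ equals the value of MAX in the preceding step 2(e). Then $\A=\emptyset$ and $g\ge-\nu\one$, so the starting point is $\nu$-balanced and Lemma 3 applies to it. Otherwise $\nu_{j-1}=2\nu$. Apply Lemma 3 to the last point of step 2(b) in phase $j-1$. We have $\Phi(2\nu,\B_{j-1})\le4\nu^2\phi_j$, and FIX increases neither $F$ nor $\|e\|_1$. This proves the first bound. Since the weights in $\A$ are at least $h$,
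\[
|\A|\le\frac{\|e\|_1}h+\sum_{a\in S\setminus\B_j}\min\Big\{1,\frac{w_a^*}h\Big\}\le360L_1\phi_j+L_1\phi_j .
\]

c) Consider the difference
\[
F_\nu(w)-F_\nu(w^*)=F(w)-P^*+10\nu(\|e\|_1-\|d\|_1).
\]
By b) it starts at no more than $3600\nu^2\phi_j$. If it is negative at a time $t\le N$, then~\eqref{eq:H} holds, and Lemma 3 shows that it is at least $-10\nu\|d\|_1\ge-300\nu^2\phi_j$. So the first $\min\{T_j,N\}$ moves decrease $F_\nu$ by at most $3900\nu^2\phi_j$. By~\eqref{eq:descent} their number is at most $1560L_1\phi_j\le1560K<N$.

a) By c), step 2(b) ends at a $\nu$-balanced point. Lemma 3 gives
\begin{equation}\label{eq:de}
\|d\|_1\le30s\nu/\mu=30Kh,\qquad\|e\|_1\le90Kh .
\end{equation}
A feature with $w_a\ge Nh$ thus has $w_a^*\ge(N-90K)h>31Kh=31s\nu/\mu$.

d) Fix $a\in S$ and recall that $\nu_{j+1}\le\nu_j/2$. In the phases with $\nu_j\ge\mu w_a^*$, its contributions to $\phi_j$ sum to at most $2/\mu$. If $\nu_j\le L_1w_a^*/(2N)$ and $a\notin\B_j$, then~\eqref{eq:de} gives $w_a\ge2Nh-30Kh\ge Nh$ at the end of step 2(b). So $a$ is fixed in that phase and contributes nothing from phase $j+2$ on. As $\mu\le L_1$, only $O(\ell)$ phases lie between the two ranges. Each contributes at most $1/\mu$. (Q.E.D.)

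\textbf{Remark 1} {\it Theorem 2 bounds the counterparts of $\bar p$ and $p_A$ in~\eqref{eq:saif}. The active set $\A\cup\B$ has $O(\kappa_1s)$ elements at all times, and there are $O(\kappa_1s\ell)$ ADD operations in total, even for $\varepsilon=0$.}

\subsection{Complexity Analysis}

Few ADD operations do not imply little work, because each of them may require a scan. We first show that this cost is real for methods without pools, and then bound the cost of PAIF.

\subsubsection{Complexity Analysis for Unpooled Methods}

An \emph{unpooled method} is a deterministic algorithm for the squared loss that accesses the data only through probes $(i,\beta)\mapsto x_i^T(y-X\beta)$. A feature is \emph{recruited} once it appears in the support of a probed $\beta$. This models active set methods that compare the remaining features with residuals one at a time.

\textbf{Theorem 3} {\it Let $2\le s\le p/4$. There is a family of problems with $n=p$, unit columns, all eigenvalues of $X^TX$ in $[1/2,3/2]$, and at most $s$ features of zero margin, for which the following holds. Any unpooled method that always finds the support and recruits at most $p/4$ features makes at least $(s-1)(p/2-1)$ probes on some member of the family.}

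The proof is in Appendix B.

\subsubsection{Complexity Analysis for PAIF}

The next lemma controls the tracking searches. The triangle inequality alone would give a factor $t'-t$ in place of $\ell^2$.

\textbf{Lemma 4} {\it For $0\le t<t'\le T_j$ in phase $j$,
\[
\|\tilde g^{t'}-\tilde g^t\|_2^2=O\Big(\ell^2L\sum_{q=t}^{t'-1}\delta_q\Big).
\]}

The opening searches need a separate argument, since a feature with a tiny margin stays watched for arbitrarily many phases. Let $Y_j=Y(\tilde g^0,\nu_j)$, evaluated at the start of phase $j$ before DEL. For $\varepsilon>0$ the number of phases is at most
\[
J=1+\Big\lceil\log_2\frac{64\lambda_{max}P(0)}{\lambda\varepsilon}\Big\rceil .
\]

\textbf{Lemma 5} {\it a) From the start of phase $j$ to the start of phase $j+1$, the distances $\rho\|\Delta r\|_2$ between consecutive points sum to $O(K\nu_j)$.

b) If $\varepsilon>0$, then $\sum_jY_j=O((p+\kappa s)\ell+J)$.

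c) If $\varepsilon=0$, then both $\sum_jY_j$ and the number of phases are $O((p+\kappa s)\ell)$.}

\textbf{Theorem 4} {\it Under Assumption 1, PAIF runs in expected time
\[
O\Big(u\big(p\log^3p+H\log^8(2H)\big)\Big)
\]
in each of the following cases.

a) For $0<\varepsilon\le P(0)$ it returns $\beta$ with $P(\beta)-P^*\le\varepsilon$, and $H=\kappa s+\chi\kappa_1s^2+\chi sJ$.

b) For the squared loss and $\varepsilon=0$ it returns an exact minimizer, and $H=\kappa s+\kappa_1s^2$.}

Lemmas 4 and 5 and Theorem 4 are proved in Appendix C. We have not optimized the logarithmic factors.

\textbf{Remark 2} {\it The curvature used for~\eqref{eq:saif} gives Assumption 1 with $\mu=\gamma$. Then $\bar L^2/\gamma^2=\chi\kappa$, and $H\le(\bar L^2/\gamma^2)(s+s^2+sJ)$. Up to logarithmic factors, Theorem 4 therefore replaces both $\bar p$ and $p_A$ by $s$, removes $\varepsilon_D$, and removes the design condition number from the accuracy term. It does so while paying for all access to the inactive features. On the family of Theorem 3 with $s=\lfloor\sqrt p\rfloor$, PAIF uses $\tilde O(p)$ base operations, against $\Omega(p^{3/2})$ probes.}

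The number $\kappa$ involves all the columns of $X$. It drops out under a sparse eigenvalue condition of the kind used by Zhang (2011) and Xiao and Zhang (2013). Let $\sigma_-(k)$ and $\sigma_+(k)$ be the minimum and maximum of $\|Xv\|_2^2$ over unit vectors with at most $k$ nonzero entries.

\textbf{Corollary 1} {\it Suppose that some integer $k\le p/2$ satisfies $k\ge36s\,\sigma_+(k)/\sigma_-(2k)$. For every $y$ and $\lambda$ for which the squared-loss problem has a solution with at most $s$ nonzero entries, PAIF finds an exact solution in expected time $\tilde O(np+nks)$. Under a restricted isometry condition that allows $k=O(s)$, this is $\tilde O(np+ns^2)$.}

\textbf{Proof}: Lemma 4.1(ii) of Bickel et al. (2009) states that, for $k\ge s$, $s+k\le p$ and $\|v_{S^c}\|_1\le3\|v_S\|_1$,
\[
\|Xv\|_2\ge\Big(\sqrt{\sigma_-(s+k)}-3\sqrt{s\,\sigma_+(k)/k}\Big)\|v_S\|_2 .
\]
So Assumption 1 holds with $\mu=\sigma_-(2k)/4$, and $s\,\sigma_+(k)/\mu\le k/9$. Splitting the columns into $\lceil p/k\rceil$ groups of size at most $k$ gives $\sigma_{\max}\le2p\,\sigma_+(k)/k$. Hence $\kappa s\le p$ and $\kappa_1s\le k$, and Theorem 4-b) applies. (Q.E.D.)

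\textbf{Remark 3} {\it The quantity $np+ns^2$ is the cost of reading $X$ and computing one QR factorization of the active columns. For restricted isometry designs, PAIF finds and certifies the exact solution within logarithmic factors of this cost.}

\section{Conclusions}

We have given a safe incremental LASSO solver with an a priori bound on its total work, in which neither the accuracy nor the margins multiply the number of features. For the squared loss it terminates with the exact solution. The bound has three limits. It counts real arithmetic operations on dense vectors. The term $\kappa s$ can reach $p\kappa_1s$ when all features are strongly correlated, and pooling then brings no guaranteed saving. Finally, the gain over existing nearly linear solvers concerns exact and very accurate solutions, since their factor $\log(1/\varepsilon)$ is small at moderate accuracy. Whether $\kappa$ can be replaced by a polynomial in $\kappa_1$ and $s$ for every design remains open.

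\section*{Appendix A. Proofs of Lemmas 1, 2 and 3}

\textbf{Proof of Lemma 1}: For FIND, start at the root and expand every visited node whose estimate is at least $\tau^2/2$. Every watched leaf with $|v_a|\ge\tau$ is reached, and the leaves reached are tested exactly. An expanded node has $\|v_{I\cap\W}\|_2^2\ge\tau^2/3$, so its leaves contribute at least $1/3$ to $Y(v,\tau)$. Thus at most $3Y(v,\tau)$ nodes are expanded at each of the $O(\ell)$ depths, at cost $O(\ell)$ each.

For MAX, keep a record $M'=0$ and a priority queue that initially holds the root. Stop when no queued estimate exceeds $M'^2/2$. Otherwise remove the node with the largest estimate, and either queue its children or, at a leaf, update the record. While $M'<M$, the queue contains a node above or equal to a maximizing leaf, and its estimate is at least $M^2/2$. Hence the search ends with $M'=M$, and every removed node has an estimate of at least $M^2/2$. The count for FIND now applies with $\tau=M$. If $M=0$ the search stops at the root. (Q.E.D.)

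\textbf{Proof of Lemma 2}: Let $t_0\le t$ be the last time at which $\hat g_a$ was set, counting the implicit value at time $0$. Then $|\hat g_a-\tilde g_a^{t_0}|\le\nu/4$. Feature $a$ has been watched since $t_0$, because DEL occurs only at the start of a phase. The interval $[t_0,t]$ splits into at most $2\ell$ intervals of the form $[k2^i,(k+1)2^i]$. Each was searched at its right end without returning $a$. So $|\tilde g_a^t-\tilde g_a^{t_0}|\le2\ell\cdot\nu/(8\ell)=\nu/4$. Now use~\eqref{eq:refit}. (Q.E.D.)

\textbf{Proof of Lemma 3}: First suppose $w\ge0$. Let $\beta=\beta(w)$ and $\Delta=(\beta-\beta^*)_S$. Since $P^*\le P(\beta)\le F(w)\le P(0)$, inequality~\eqref{eq:H} gives $\|e\|_1\le3\|d\|_1$. We have $\|\beta_{S^c}\|_1\le\|e\|_1$. If $a\in S$ is a signed copy of feature $i$, then $w_a^*-w_a\le|\Delta_i|$, because the opposite copy has nonnegative weight. Also $d$ vanishes outside $S$. Therefore $\|d\|_1\le\|\Delta\|_1$ and $\|d\|_2\le\|\Delta\|_2$, and Assumption 1 applies to $\beta$:
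\begin{equation}\label{eq:growth}
\tfrac\mu2\|d\|_2^2\le\tfrac\mu2\|\Delta\|_2^2\le15\nu\|d\|_1\le15\nu\sqrt s\,\|\Delta\|_2 .
\end{equation}
Thus $\|\Delta\|_2\le30\sqrt s\,\nu/\mu$, and soundness gives $w_a>\nu/\mu$ on $\B$.

Now suppose that $w$ has a negative entry, necessarily in $\B$. Consider the last nonnegative point on the segment from $w^*$ to $w$. It has a zero entry in $\B$. It also satisfies the hypotheses, since $F$ is convex and $d,e$ scale linearly along the segment. This contradicts the first paragraph. So $w\ge0$ and~\eqref{eq:growth} holds.

Finally, \eqref{eq:growth} and $d_a\le w_a^*$ give
\[
15\nu\|d\|_1\le\sum_{a\in S\setminus\B}\Big(30\nu d_a-\frac\mu2d_a^2\Big)\le\sum_{a\in S\setminus\B}\min\Big\{30\nu w_a^*,\frac{450\nu^2}\mu\Big\}\le450\,\Phi(\nu,\B).
\]
Together with~\eqref{eq:H}, this proves both bounds. (Q.E.D.)

\section*{Appendix B. Proof of Theorem 3}

Take a path $i_1=1,i_2,\dots,i_t$ on $t\le s$ distinct features, with $p\times p$ adjacency matrix $A$. Let $\mathbf e_1$ be the first unit vector, and put
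\[
G=I-A/4,\qquad X=G^{1/2},\qquad\lambda=1,\qquad\zeta=4^{-s},\qquad X^Ty=(1-\zeta)\one+\mathbf e_1 .
\]
The columns have unit norm and the eigenvalues of $G$ lie in $[1/2,3/2]$. Let $\Pi$ be the vertex set of the path. Define $\beta^*$ to be $G_{\Pi\Pi}^{-1}(\mathbf e_1-\zeta\one)_\Pi$ on $\Pi$ and zero elsewhere. The Neumann series gives $\beta^*_{i_k}\ge4^{-(k-1)}-2\zeta>0$. The correlations $x_i^T(y-X\beta^*)$ equal $1$ on $\Pi$ and $1-\zeta$ elsewhere. So $\beta^*$ is the solution, and $\Pi$ is both its support and the set of features with zero margin. A probe $(i,\beta)$ depends on the path only through $(A\beta)_i$.

An adversary starts with the path $(1)$ and the candidate set $C=\{2,\dots,p\}$. At a probe $(i,\beta)$ it removes $i$ and the support of $\beta$ from $C$. If this would empty $C$ and the path has fewer than $s$ vertices, it instead appends some $k\in C$ to the path. It then resets $C$ to all features that are off the path, differ from $i$, and are not yet recruited, counting the present probe. It answers according to the current path.

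Appending a candidate $k$ to the end vertex $i_t$ changes no earlier answer. The new edge affects only probes with $i=i_t$ and $\beta_k\ne0$, or with $i=k$ and $\beta_{i_t}\ne0$. The first kind has not occurred, since $k$ was not recruited. The second has not occurred either: $i_t$ was not recruited before it became the end vertex, and $k$ has not been probed since then. Thus the transcript is always that of a member of the family.

If the method stops while the path has fewer than $s$ vertices, then the path and an extension of it both fit the transcript, and the method errs on one of them. So $s-1$ candidate sets are exhausted. Each contains at least $p-s-1-p/4\ge p/2-1$ features that are never recruited, and each such feature needs its own probe. (Q.E.D.)

\section*{Appendix C. Proofs of Lemma 4, Lemma 5 and Theorem 4}

\textbf{Proof of Lemma 4}: Let $E=\sum_{q=t}^{t'-1}\delta_q$ and take $t\le q<q'<t'$. Since $F_\nu-F$ is linear, \eqref{eq:coco} gives
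\[
\tfrac1{2\alpha}\|r^q-r^{q'}\|_2^2\le E-\langle\nabla F_\nu(w^{q'}),w^q-w^{q'}\rangle .
\]
The coordinates in $\B$ contribute nothing to the last term. Any other coordinate contributes $|w_a^q-w_a^{q'}|$ times the score of a move available at $w^{q'}$. Indeed, raising is always available, and $w_a^q<w_a^{q'}$ implies $w_a^{q'}>0$. These scores are at most $U_{q'}$, and the differences sum to at most $(q'-q)h$. By~\eqref{eq:descent},
\begin{equation}\label{eq:hop}
\tfrac1{2\alpha}\|r^q-r^{q'}\|_2^2\le E+2(q'-q)\delta_{q'} .
\end{equation}

Start with $q=t$. While $k=t'-q\ge2$, choose the index $q'\in\{t'-\lfloor k/2\rfloor,\dots,t'-1\}$ with the smallest $\delta_{q'}$, and continue from $q'$. Then $\delta_{q'}\le E/\lfloor k/2\rfloor\le3E/k$, so~\eqref{eq:hop} gives $\|r^q-r^{q'}\|_2^2\le14\alpha E$. Each hop at least halves $k$, so we reach $t'-1$ within $\ell-1$ hops. For the last move, \eqref{eq:onemove} and~\eqref{eq:descent} give $\|r^{t'}-r^{t'-1}\|_2^2\le\alpha h\nu\le\alpha E$.

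Summing the distances and using~\eqref{eq:lip} yields $\|g^{t'}-g^t\|_2^2\le28\ell^2LE$. By~\eqref{eq:refit}, passing to $\tilde g$ adds at most $\nu$ to the norm, and $\nu^2=L_1h\nu\le LE$. (Q.E.D.)

\textbf{Proof of Lemma 5}: Use~\eqref{eq:coco} with $w'=w^*$ and Theorem 2-b). At the start of phase $j$,
\[
\tfrac1{2\alpha}\|r^0-r(w^*)\|_2^2+\sum_{a\notin S}m_aw_a^0\le1800\,\nu_j^2\phi_j .
\]
All terms on the left are nonnegative. Since $L_1\phi_j\le K$ and $K\ge1$, it follows that
\begin{equation}\label{eq:start}
\rho\|r^0-r(w^*)\|_2\le60K\nu_j,\qquad\|g^0-m\|_2^2\le7200L\nu_j^2\phi_j,\qquad m_aw_a^0\le1800K\nu_jh .
\end{equation}

a) By~\eqref{eq:onemove}, the moves contribute at most $T_j\nu_j$. For the change in step 2(d), apply the triangle inequality through $r^0$ and $r(w^*)$, using~\eqref{eq:start} for phases $j$ and $j+1$. This bounds it by $T_j\nu_j+120K\nu_j$. Finally $T_j\le1560K$.

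b) and c) By~\eqref{eq:refit}, each clock increment in phase $j$ exceeds the corresponding distance in a) by at most $\nu_j/2$. The tolerances decrease geometrically. Hence there is an absolute constant $C_1\ge1$ such that the clock advances by at most $C_1K\nu_j$ between the start of phase $j$ and the start of any later phase.

Let $C_2=C_1+1801$, and suppose that $a$ is watched at the start of a phase $j$ with $m_a\ge C_2K\nu_j$. Then $a\notin S$, so $a\notin\B_j$. By~\eqref{eq:start} we have $w_a^0<h$, and thus $w_a^0=0$. Also $\tilde g_a^0\ge m_a-61K\nu_j>C_1K\nu_j$. So DEL removes $a$, and it is not watched at the start of any later phase.

It follows that $a$ is watched at the start of only $O(\log(2K))=O(\ell)$ phases with $\nu_j\le m_a$. Over the phases with $\nu_j>m_a$, the terms $m_a^2/\nu_j^2$ sum to at most $4/3$. Writing $\W_j$ for the watched set at the start of phase $j$, we obtain
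\[
\sum_j\sum_{a\in\W_j}\min\{1,m_a^2/\nu_j^2\}=O(p\ell).
\]
Decomposing $\tilde g^0=m+(g^0-m)+(\tilde g^0-g^0)$ gives
\[
Y_j\le3\sum_{a\in\W_j}\min\Big\{1,\frac{m_a^2}{\nu_j^2}\Big\}+\frac{3\|g^0-m\|_2^2}{\nu_j^2}+\frac{3\|\tilde g^0-g^0\|_2^2}{\nu_j^2}.
\]
The middle terms sum to $O(L\sum_j\phi_j)=O(\kappa s\ell)$, by~\eqref{eq:start} and Theorem 2-d). The last term is at most $3/4$, and it vanishes when $\varepsilon=0$. This proves both bounds on $\sum_jY_j$.

Let $\varepsilon=0$ and $j\ge2$. If $\A\ne\emptyset$ at the start of phase $j$, then $361L_1\phi_j\ge1$ by Theorem 2-b). Otherwise step 2(e) ensured that some watched feature has $|g_a^0|\ge\nu_j$, so $Y_j\ge1$. The number of phases is therefore at most $1+\sum_j(361L_1\phi_j+Y_j)=O((p+\kappa s)\ell)$. (Q.E.D.)

\textbf{Proof of Theorem 4}: Let $N\ge\max\{p,2000K,\chi\}$.

\emph{The ideal run returns.} It has finitely many phases and moves, so it reaches step 3. Suppose $\varepsilon=0$. At the end $\A=\emptyset$, $g\ge0$ and $g_\B=0$. The point is thus balanced for the last positive tolerance, and Theorem 2-a) and Lemma 3 give $w\ge0$. Hence $\omega(\beta(w))=0$.

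Suppose $\varepsilon>0$. The last point is $\nu$-balanced, so $w_a>\nu/\mu$ on $\B$. By~\eqref{eq:XS}, $\|\tilde w-w\|_2\le\sqrt{\alpha/\mu}\,\eta\nu\le\nu/\mu$, so $\tilde w\ge0$. By~\eqref{eq:refit}, we have $\tilde g_a\ge-16\nu$ for all $a$, and $|\tilde g_a|\le16\nu$ whenever $\tilde w_a>0$. Thus $\omega(\beta(\tilde w))\le16\nu$, and step 2(c) ensures that the test is passed.

\emph{Cost with accurate estimates.} In the following list, terms containing $J$ are absent when $\varepsilon=0$.
\begin{itemize}
\item Initialization, back substitution and the final test take $O(p\ell+s^2)$ base operations.

\item The opening search of phase $j$ costs $O(\ell^2(1+Y_j))$ by Lemma 1. So does a MAX just before it, whose value is at least $\nu_j$. A last MAX of value $0$ costs $O(\ell)$. At most $Y_j$ features are deleted in phase $j$, and each restoration is charged to the preceding deletion. By Lemma 5 these costs total $O((p+\kappa s)\ell^3+J\ell^2)$.

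\item Initializing the estimates on $\A$, selecting the moves and testing $\A$ for FIX cost $O(\ell L_1\phi_j)$ in phase $j$. The total is $O(\kappa_1s\ell^2)$.

\item Phase $j$ makes at most $2T_j$ tracking searches, on intervals of at most $\ell$ different lengths. Intervals of the same length do not overlap. By Lemma 4 and Theorem 2-c), the values $Y(\cdot,\nu_j/(8\ell))$ for one length sum to
\[
O\Big(\frac{\ell^2}{\nu_j^2}\cdot\ell^2L\sum_t\delta_t\Big)=O(\ell^4L\phi_j).
\]
By Lemma 1, the searches and the resulting queue updates cost $O(\ell^7L\phi_j)$ in the phase. The total is $O(\kappa s\ell^8)$.

\item Maintaining the factorization costs $O(s^2)$ in all, since $\B\subseteq S$. For the squared loss there is one refit of cost $O(s)$ per move or change of $\B$, for a total of $O(\kappa_1s^2\ell)$.

\item For a general loss, strong convexity gives $\|Z(w-w')\|_2\le\|r(w)-r(w')\|_2/\gamma$. By Lemma 5-a), a refit therefore starts within distance
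\[
2\eta\nu+h\rho+O\big(K\nu/(\gamma\rho)\big)=O\big(K\nu/(\gamma\rho)\big)
\]
of the minimizer of $\psi$. It has stopped once the distance is at most $\eta\nu/\chi$. The ratio of these distances is $O(K\chi^2\sqrt p)$, so $O(\chi\ell)$ gradient steps suffice. There are $O(\kappa_1s\ell+J)$ refits, for a total of $O(\chi s\ell(\kappa_1s\ell+J))$.
\end{itemize}
In both cases the sum is at most $C(p\ell^3+H\ell^8)$ for an absolute constant $C$. Since $\ell=O(\log N)$, there is
\[
N_0=O\big(p\log^3p+H\log^8(2H)\big)
\]
such that every $N\ge N_0$ is at least this sum and at least $\max\{p,2000K,\chi\}$.

\emph{Randomness.} Let $N\ge N_0$. The ideal run then makes at most $N$ searches. Their vectors and watched sets do not depend on the random signs. The tree has fewer than $4N$ nodes, so all estimates for these searches are accurate except with probability at most $8N^2e^{-R/24}\le1/N$. On that event, induction over the searches shows that the actual run follows the ideal run. It stays within its budget and returns.

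The runs with $N<N_0$ use $O(N_0)$ base operations together. Among the later runs, the $k$th is reached with probability at most $4^{-(k-1)}$ and uses $O(2^kN_0)$ base operations. The expected total is $O(N_0)$, and the output is correct by Theorem 1. (Q.E.D.)

\section*{References}
\small

D. Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 66, 2003.

A. Bastounis, F. Cucker, and A. C. Hansen. When can you trust feature selection? I: A condition-based analysis of LASSO and generalised hardness of approximation. arXiv:2312.11425, 2023.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37, 2009.

J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. \emph{STOC}, 2020.

S.-W. Cheng and M. T. Wong. A dynamic working set method for compressed sensing. arXiv:2505.09370, 2025.

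K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.

S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. \emph{STOC}, 2021.

B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. \emph{Ann. Statist.}, 32, 2004.

L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. \emph{Pacific J. Optim.}, 8, 2012.

O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. \emph{ICML}, 2015.

S. Fujishige, T. Kitahara, and L. A. V\'egh. An update-and-stabilize framework for the minimum-norm-point problem. arXiv:2211.02560, 2022.

D. Garber. First-order sparse convex optimization: better rates with sparse updates. arXiv:2506.19075, 2025.

C. Herzet and A. Dr\'emeau. Joint screening tests for LASSO. arXiv:1710.09809, 2017.

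T. B. Johnson and C. Guestrin. Blitz: a principled meta-algorithm for scaling sparse optimization. \emph{ICML}, 2015.

T. B. Johnson and C. Guestrin. StingyCD: safely avoiding wasteful updates in coordinate descent. \emph{ICML}, 2017.

S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. \emph{AISTATS}, 2019.

Y. P. Liu, R. Peng, C. Tang, A. Weng, and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.

M. Massias, A. Gramfort, and J. Salmon. Celer: a fast solver for the Lasso with dual extrapolation. \emph{ICML}, 2018.

J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. \emph{Oper. Res.}, 41, 1993.

S. Ren, J. Z. Huang, S. Huang, and X. Qian. Safe active feature selection for sparse learning. arXiv:1806.05817, 2018.

\'E. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.}, 34, 1986.

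L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 23, 2013.

T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

P. Zhao and B. Yu. Stagewise Lasso. \emph{J. Mach. Learn. Res.}, 8, 2007.

\end{document}
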